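# A Low-Rate Sphere-Packing Bound for Mismatched Decoding on Binary-Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives converse bounds, valid for all codes, that meet the random-coding bounds for mismatched list decoding. For a symmetric binary-input channel-metric pair with a bounded metric log-ratio, the error probability at sufficiently low rates is at least a constant times $n^{-(1+\hat\rho)/2}e^{-nE_{\rm sp}(R)}$, where $E_{\rm sp}$ is formed from the mismatched Gallager function and $-\hat\rho$ is its slope. This is the exact order for every list size above $\hat\rho$. For sufficiently noisy pairs the bound holds up to any fixed fraction of the critical rate, while above the critical rate it can fail exponentially. For asymmetric binary-input discrete pairs with positive entries, the reliability function is determined at sufficiently low rates and sufficiently large list sizes.

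## I. Introduction

The sphere-packing bound of Shannon, Gallager and Berlekamp [1] applies to decoders that output a list of $L$ messages. Under maximum-likelihood (ML) decoding, random coding attains its exponent whenever $L$ is at least the magnitude $\hat\rho$ of its slope [2], [3]. For nonsingular symmetric channels the prefactor is also known. Its order is $n^{-(1+\hat\rho)/2}$, by the work of Elias [4], Dobrushin [5], Altuğ and Wagner [6], [7] and Nakiboğlu [8].

Scarlett, Martinez and Guillén i Fàbregas [9] showed that i.i.d. random coding has a prefactor of the same form under a fixed, possibly suboptimal, decoding metric, with the exponent of Kaplan and Shamai [10]. This raises the question of whether their formula describes only an ensemble, or is a limit that no code can beat.

Converse results are difficult in this setting. Multi-letter ensembles can outperform the constant-composition ensemble of [11], as shown in [12]. The converse claimed for binary inputs in [13] is false [14], [15]. The reliability function is known at rate zero for a broad class of pairs [16], and upper bounds at positive rates are given in [17], [18]. We know of no earlier converse that reaches the curved part of the random-coding exponent for a pair that cannot be reduced to ML decoding.

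In this paper, we prove such a converse for binary inputs at low rates. For symmetric pairs with a bounded metric log-ratio, it has the prefactor of [9]. For asymmetric discrete pairs with positive entries, we obtain the exponent. The converses hold for every list size, but only at rates with $\hat\rho>1$, so the matching upper bounds need $L\ge2$. Some such restriction is necessary: for clipped log-likelihood ratios, the bound fails at every rate with $\hat\rho<1$.

The ML proof compares volumes of decoding regions, which does not detect the mismatch. We instead bound the expected number of codewords that outrank the transmitted one, using the moment inequalities of Sidelnikov [19] and Welch [20]. A resampling argument then shows that a code gains nothing by making these competitors arrive in large, rare groups. Distance distributions were used for ML converses by Litsyn [21], Burnashev [22] and Barg and McGregor [23], and our Lemma 5 is in the spirit of the recursion over distances in [22], [23].

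### A. Notation

Logarithms are natural, vectors are bold, and $\mathbb 1\{\cdot\}$ is the indicator function. For $D\subseteq\{1,\dots,n\}$ we write $D^c$ for its complement and $U_D=\sum_{i\in D}U_i$, and similarly for other sequences. Codes and families of sets may contain repetitions. The positive constants $c$ and $C$ may change from line to line. Neither they nor the meaning of "large $n$" depend on the code or the list size.

## II. Statement of Main Results

Consider a memoryless channel $W$ with input alphabet $\{-1,1\}$ and a positive metric $q$. Define
$$b(y)=\frac12\log\frac{q(1,y)}{q(-1,y)}.$$
The decoder lists the $L$ messages with the largest values of $\prod_iq(x_i,y_i)$, or equivalently of $\sum_ix_ib(y_i)$. Ties may be broken by any rule. An error occurs if the transmitted message is not listed. We write $p_e^*(n,R,L)$ for the smallest average error probability of a code of length $n$ with $M=\lceil Le^{nR}\rceil$ messages.

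We call $(W,q)$ *symmetric* if the law of $B=xb(Y)$ given the input $x$ is the same for both inputs. For symmetric pairs the output alphabet is arbitrary, and we assume
$$\|B\|_\infty<\infty,\qquad \mathbb E_W[B]>0,\qquad \mathbb P_W[B<0]>0.\tag{1}$$
With uniform inputs, the Gallager function of [9], [10] and its sphere-packing form are
$$E_0(\rho,s)=-\log\mathbb E_W\big[(1+\tanh sB)^{-\rho}\big],\qquad E_{\rm sp}(R)=\sup_{\rho,s>0}E_0(\rho,s)-\rho R .$$
The generalized mutual information is $I_{\rm GMI}=\sup_{s>0}\mathbb E_W[\log(1+\tanh sB)]$. For $0<R<I_{\rm GMI}$ there is a unique maximizer $(\hat\rho,\hat s)$; see Appendix A. The critical rate $R_{\rm cr}$ is the rate at which $\hat\rho=1$.

**Theorem 1.** *For every $\delta\in(0,1]$ there is an $\eta>0$ with the following property. Let $(W,q)$ be a symmetric pair satisfying (1), and let $R\in(0,I_{\rm GMI})$ be such that*
$$\hat\rho\ge1+\delta,\qquad \hat s\|B\|_\infty\le\eta.\tag{2}$$
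*Then there are positive constants $K_1,K_2,n_0$ such that, for all $n\ge n_0$,*
$$p_e^*(n,R,L)\ge K_1\,n^{-\frac12(1+\hat\rho)}e^{-nE_{\rm sp}(R)}\qquad\text{for all }L\ge1,\tag{3}$$
$$p_e^*(n,R,L)\le K_2\,n^{-\frac12(1+\hat\rho)}e^{-nE_{\rm sp}(R)}\qquad\text{for all }L>\hat\rho.\tag{4}$$

*Proof:* See Section III. ∎

The list size may grow with $n$ in any way. The upper bound (4) is a direct extension of [9], and our contribution is (3). We do not compute $\eta$, $K_1$ or $K_2$.

**Corollary 1.** *For symmetric pairs satisfying (1), the bounds (3) and (4) hold in the following cases.*

1. *For any fixed pair, at all sufficiently small $R>0$.*
2. *For any $\gamma\in(0,1)$, at all $R\in(0,\gamma R_{\rm cr}]$, provided that $\|B\|_\infty\mathbb E_W[B]/\mathbb E_W[B^2]$ is below a positive threshold depending only on $\gamma$.*

*Proof:* See Appendix A. ∎

The critical rate is a real boundary. For $r>0$, let $2\Lambda(r)$ be the log-odds that $B>0$ given $|B|=r$.

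**Proposition 1.** *Let $(W,q)$ be symmetric and satisfy (1). Suppose that $\Lambda(r)/r$ is nondecreasing, and that $\Lambda(|B|)/|B|$ is not almost surely constant on $\{B\neq0\}$. Then for each $R\in(R_{\rm cr},I_{\rm GMI})$ there is an $\epsilon>0$ such that $p_e^*(n,R,L)\le e^{-n(E_{\rm sp}(R)+\epsilon)}$ for all $L$ and large $n$.*

*Proof:* See Appendix B. ∎

For example, take the binary-input Gaussian channel with unit noise variance, and let $b(y)$ be $y$ clipped to $[-1,1]$. Then (3) fails throughout $(R_{\rm cr},I_{\rm GMI})$. It holds throughout $(0,\gamma R_{\rm cr}]$, where $\gamma\to1$ as the signal-to-noise ratio tends to zero.

For asymmetric pairs, the relevant ensemble is that of constant composition [11]. Given an input distribution $Q$, $s>0$ and $\nu\in\mathbb R$, define
$$u(y)=sb(y)+\nu,\qquad Z(x,y)=\log\frac{e^{xu(y)}}{\sum_{\bar x}Q(\bar x)e^{\bar xu(y)}},$$
$$E^{\rm cc}_{\rm sp}(R)=\sup_{Q}\ \sup_{\rho,s>0,\ \nu}\ -\sum_xQ(x)\log\sum_yW(y|x)e^{-\rho Z(x,y)}-\rho R.\tag{5}$$

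**Theorem 2.** *Let $W$ be a binary-input channel with a finite output alphabet and smallest entry $W_{\min}>0$. Let $q$ be a positive metric with $\mathbb E_W[b(Y)|X=1]>\mathbb E_W[b(Y)|X=-1]$. There is an $R_1>0$ such that, for every $R\in(0,R_1)$ and every sequence of list sizes $L_n$,*
$$\limsup_{n\to\infty}-\frac1n\log p_e^*(n,R,L_n)\le E_{\rm sp}^{\rm cc}(R).$$
*If $L_n\ge R^{-1}\log(1/W_{\min})$, the limit exists and equals $E^{\rm cc}_{\rm sp}(R)$.*

*Proof:* See Section IV. ∎

## III. Proof of Theorem 1

Given the transmitted word $\boldsymbol x$, define
$$U_i=\hat s\,x_ib(Y_i),\qquad Z_i=\log(1+\tanh U_i),\qquad S=\sum_{i=1}^nZ_i .$$
Here $S$ is the generalized information density of [9]. We identify another codeword with the set $D$ of positions where it differs from $\boldsymbol x$. It has a strictly larger metric exactly when $U_D<0$.

Let $\mathbb P$ be the law under which the $U_i$ are i.i.d. with density proportional to $e^{-\hat\rho Z}$ relative to $\mathbb P_W$. Stationarity at $(\hat\rho,\hat s)$ gives
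$$\mathbb E[Z]=R,\qquad \mathbb E[U(1-\tanh U)]=0.\tag{6}$$
Write $w_{\beta,\ell}=e^{\beta(S-\ell)}\mathbb 1\{S\ge\ell\}$. For any event $\mathcal E$, any $\ell$ and $0\le\beta\le\hat\rho$,
$$\mathbb P_W[\mathcal E]=e^{-nE_{\rm sp}(R)}\,\mathbb E\big[e^{\hat\rho(S-nR)}\mathbb 1\{\mathcal E\}\big]\ge e^{-nE_{\rm sp}(R)+\hat\rho(\ell-nR)}\,\mathbb E\big[w_{\beta,\ell}\mathbb 1\{\mathcal E\}\big].\tag{7}$$

Set $\rho=1+\delta$, $v=\mathbb E[U^2]\le\eta^2$ and $\omega=\mathbb E[\tanh U]$. We choose $\tau$ small in terms of $\delta$, then $\zeta$ small in terms of $\tau$ with $1/(2\zeta)$ an integer, and then $\eta$ small in terms of $\zeta$. In this section $O(\cdot)$ hides only absolute constants, whereas $c$ and $C$ may depend on the pair, $R$ and $\delta$.

Section III-A gives the preliminary results. The converse is proved in Sections III-B to III-D, and the upper bound in Section III-E.

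### A. Preliminary Results

Let $\mathbb P_{\beta,\kappa}$ be the single-letter law with density proportional to $e^{\beta Z-\kappa U}$ relative to $\mathbb P$.

**Lemma 1.** *Uniformly for $0\le\beta,\kappa\le6$,*
$$\log\mathbb E\big[e^{\beta Z-\kappa U}\big]=v\Big(\tfrac12(1+\beta-\kappa)^2-\tfrac12(1+\beta)+O(\eta)\Big).$$
*Under $\mathbb P_{\beta,\kappa}$, the mean of $Z$ is $v(\frac12+\beta-\kappa+O(\eta))$, and $U$ and $Z$ have variance $v(1+O(\eta))$. The divergence of $\mathbb P_{\beta,\kappa}$ from $\mathbb P$ is $v(\frac12(\beta-\kappa)^2+O(\eta))$. Moreover, $R=v(\frac12+O(\eta))$ and $\omega=v(1+O(\eta))$.*

*Proof:* By (6), $\mathbb E[U]=\mathbb E[U\tanh U]=v(1+O(\eta^2))$. Also, $Z=U-U^2/2+O(U^4)$ and $\mathbb E|U|^3\le\eta v$. Each claim follows by expanding to second order in $U$. ∎

The laws $\mathbb P_{1,0}$ and $\mathbb P_{1,2}$ have densities $\frac{1+\tanh U}{1+\omega}$ and $\frac{1-\tanh U}{1-\omega}$. By (6), $U$ has mean exactly zero under $\mathbb P_{1,2}$.

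We will also use the following consequence of Hölder's inequality. For a nondegenerate zero-mean variable $V$,
$$\mathbb P[V>0]\ge\frac{(\mathbb E|V|)^2}{4\mathbb E[V^2]}\ge\frac{\mathbb E[V^2]^2}{4\mathbb E[V^4]}.\tag{8}$$
For sums of bounded i.i.d. variables, the right-hand side is bounded below uniformly in the number of terms.

The next lemma is the main tool. It says that large groups of competitors either force a proportionate error probability, or occur only when the noise outside their difference sets is already mild.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent, let $Z_i$ be a function of $Y_i$ with $|Z_i|\le1$, and let $S=\sum_iZ_i$. Let $\mathcal D$ be a finite family of sets. For $D\in\mathcal D$, let $\mathcal A_D$ be an event determined by $(Y_i)_{i\in D}$, and put $N=\sum_D\mathbb 1\{\mathcal A_D\}$.*

*Fix $\beta\ge0$ and $\theta>0$. Let $\mu_i$ be the mean of $Z_i$ after tilting by $e^{\beta Z_i}$, and let $N^*$ count the sets $D$ for which $\mathcal A_D$ holds and*
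$$\sum_{i\notin D}(Z_i-\mu_i)\ge-\theta n.\tag{9}$$
*Let $k=\lceil64/\theta^2\rceil\le n$ and $K=2^{k+3}$. For any $\ell$ and $L\ge1$, put $G=\mathbb E[w_{\beta,\ell}N\mathbb 1\{N\ge KL\}]$. Then at least one of the following holds:*

*(a) $\mathbb E[w_{\beta,\ell}\mathbb 1\{N\ge L\}]\ge G/(KL)$;*

*(b) $\mathbb E[w_{\beta,\ell}N^*\mathbb 1\{N\ge KL\}]\ge G/2$.*

*Proof:* Tilting by $e^{\beta S}$ preserves independence and rescales all the expectations by one factor, so we may take $\beta=0$. Suppose that (b) fails.

Let $I$ be an independent, uniformly random set of $k$ positions. Call $D$ *movable* if $\mathcal A_D$ holds, $S\ge\ell$, and

- (i) $\sum_{i\in I\setminus D}(Z_i-\mu_i)\le-\theta k/2$;
- (ii) $\mathcal A_{D'}$ holds for at least $L$ members $D'$ with $D'\cap I=D\cap I$.

Fix the noise and a set $D$ violating (9). Over the choice of $I$, the sum in (i) has mean below $-\theta k$ and variance at most $4k$. Hence (i) holds with probability at least $3/4$. There are only $2^k$ patterns on $I$, so fewer than $2^kL$ members satisfy $\mathcal A_D$ and violate (ii). When $N\ge KL$, this is at most $N/8$. The expected number of movable sets is therefore at least $\frac34\cdot\frac G2-\frac G8=\frac G4$.

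Now fix $D$, $I$ and the noise outside $I\setminus D$. These determine $\mathcal A_D$ and (ii), because each $D'$ in (ii) is disjoint from $I\setminus D$. By Chebyshev's inequality, (i) has conditional probability at most $1/9$. Suppose that some value of the remaining noise makes $D$ movable. Every value violating (i) has a larger $S$, and so satisfies $\mathcal A_D$, $S\ge\ell$ and $N\ge L$. It follows that
$$\mathbb P[\mathcal A_D,\ S\ge\ell,\ N\ge L]\ge8\,\mathbb P[D\text{ is movable}].$$
Summing over $D$ gives $\mathbb E[w_{0,\ell}N\mathbb 1\{N\ge L\}]\ge2G$. Thus $\mathbb E[w_{0,\ell}N\mathbb 1\{L\le N<KL\}]\ge G$, which implies (a). ∎

The last preliminary result provides a test polynomial. Let $\Omega$ be either $\{-1,1\}^n$ with $\phi(x)=x$, or a type class with $\phi$ normalized to have mean zero and variance one under the type. The *overlap* of two words is $a(\boldsymbol x,\bar{\boldsymbol x})=\frac1n\sum_i\phi(x_i)\phi(\bar x_i)\in[-1,1]$.

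**Lemma 3.** *Let $\psi>0$ and $0<4\omega\le\zeta\le\tau/2\le1/2$. Let $m$ be an odd integer nearest to $\zeta\psi n$, and define*
$$F(a)=\big(1+n\psi(a-\omega)/m\big)^m .$$
*For large $n$, the following hold.*

1. *$F(a)\ge0$ for $a\ge-\zeta/2$, $F(a)\le0$ for $a\le-\tau$, and $|F|\le(3/\zeta)^m$ on $[-1,1]$.*
2. *$F(a)\le\exp\big(n\psi\big[(a-\omega)-\frac{(a-\omega)^2}{4\tau}\big]\big)$ for $|a|\le\tau$.*
3. *$F(a)\ge c\,e^{n\psi(a-\omega)}$ for $|a-\omega|\le2/\sqrt n$.*
4. *The average of $F(a)$ over all ordered pairs from any code in $\Omega$, including the diagonal, is at least its average over $\Omega^2$.*

*Proof:* Put $y=n\psi(a-\omega)/m$, and note that $m/(n\psi)\to\zeta$. Part 1 is immediate. Part 2 follows from $\log(1+y)\le y-y^2/(2+2\max\{y,0\})$ for $y>-1$. Part 3 follows from $\log(1+y)\ge y-y^2$ for small $y$.

For part 4, the coefficients of $F$ are nonnegative, and every power of $a(\boldsymbol x,\bar{\boldsymbol x})$ is a positive semidefinite kernel (cf. [19], [20]). The average is thus a convex function of the distribution of the codewords. It is invariant under a group acting transitively on $\Omega$, so the uniform distribution minimizes it. ∎

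### B. From Competitor Counts to Error Probabilities

For the rest of the converse, let
$$\mathcal A_D=\big\{U_D<0,\ Z_D\ge-v|D|/2-\tau vn\big\},\qquad r(t)=\frac{t}{2(1-t)},$$
and let $K$ be the constant of Lemma 2 for $\theta=\tau v$. When $\mathcal D$ consists of difference sets of other messages, $N\ge L$ implies an error.

**Lemma 4.** *Let $d\in[0,\frac12]$ and $|\ell-vn/2|\le\tau vn$. Suppose that:*

1. *$\big||D|/n-d\big|\le\tau$ for every $D\in\mathcal D$;*
2. *$|\mathcal D|\le Le^{vn(r(d)+\tau)}$, and for every $D\in\mathcal D$ and $t\in[0,d]$, at most $Le^{vn(r(t)+\tau)}$ members $D'$ satisfy $|D\triangle D'|\le tn$;*
3. *$G:=\mathbb E[N\mathbb 1\{N\ge KL,\ S\ge\ell\}]\ge Le^{-\tau vn}$.*

*Then $\mathbb E[w_{\rho,\ell}\mathbb 1\{N\ge L\}]\ge cG/L$ for large $n$.*

*Proof:* Put $p=1-d$ and $\beta_0=d/p\le1$. Divide $[\beta_0,\rho]$ into $J=\lceil2/\tau\rceil$ equal steps $\beta_0<\dots<\beta_J=\rho$. By Lemma 1, if some $D$ satisfies $\mathcal A_D$ and (9) with $\beta=\beta_j$, then
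$$S\ge vn\big(\tfrac12+p(\beta_j-\beta_0)-C_1\tau\big)$$
for an absolute constant $C_1$. For $j\ge1$, let $\ell_j$ be the larger of $\ell$ and this bound, and let $\ell_0=\ell$. The sequence is nondecreasing, and
$$\ell_j=vn\big(\tfrac12+p(\beta_j-\beta_0)+O(\tau)\big).\tag{10}$$

Define $G_j=\mathbb E[w_{\beta_j,\ell_j}N\mathbb 1\{N\ge KL\}]$, so that $G_0\ge G$. Apply Lemma 2 with $(\beta_j,\ell_{j-1})$. For each $j\ge1$, either
$$\mathbb E[w_{\beta_j,\ell_{j-1}}\mathbb 1\{N\ge L\}]\ge\frac{G_{j-1}}{KL}\qquad\text{or}\qquad G_j\ge\tfrac12e^{-\beta_j(\ell_j-\ell_{j-1})}G_{j-1}.$$
Suppose that the first alternative occurs, and take the least such $j$. Then $G_{j-1}\ge2^{-J}e^{-\rho(\ell_{j-1}-\ell)}G$. Since $w_{\rho,\ell}\ge e^{\rho(\ell_{j-1}-\ell)}w_{\beta_j,\ell_{j-1}}$, the lemma follows.

Otherwise the second alternative holds at every step. Summation by parts and (10) give
$$G_J\ge G\exp\Big(-vn\big[\tfrac p2(\rho^2-\beta_0^2)+O(\tau)\big]\Big).\tag{11}$$

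We bound the corresponding second moment. Take $D,D'\in\mathcal D$ with $|D\triangle D'|=tn$, and set
$$\bar t=\min\{t,d\},\qquad h=\frac{1+\rho}2,\qquad\kappa=\frac h{1-\bar t},\qquad1+\beta=2ph+2d\kappa .$$
Then $\rho\le\beta\le5$ and $\kappa\le3$, and
$$\mathbb E[w_{\rho,\ell_J}\mathbb 1\{\mathcal A_D\cap\mathcal A_{D'}\}]\le\mathbb E\big[e^{\beta(S-\ell_J)-\kappa(U_D+U_{D'})}\big].$$
The number of the two sets containing a position has mean $2d+O(\tau)$ and mean square $4d-t+O(\tau)$ over the positions. By Lemma 1 and (10), the logarithm of the right-hand side divided by $vn$ is, up to $O(\tau)$,
$$\begin{aligned}
&\tfrac12(1+\beta)^2-2(1+\beta)\kappa d+\tfrac12\kappa^2(4d-t)-\tfrac12(1+\beta)-\beta\big(2ph-\tfrac12\big)\\
&\qquad=-\tfrac12(d+p\rho^2)+2dp(\kappa-h)^2-\tfrac12\kappa^2t\\
&\qquad\le-\tfrac12(d+p\rho^2)-r(\bar t).
\end{aligned}$$
The last step uses $2dp\le\frac12$, $\kappa-h=\kappa\bar t$ and $h\ge1$. We sum over pairs using the second hypothesis. Since $r(d)-d/2=p\beta_0^2/2$, this gives
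$$\mathbb E[w_{\rho,\ell_J}N^2]\le L^2\exp\Big(-vn\big[\tfrac p2(\rho^2-\beta_0^2)-O(\tau)\big]\Big).\tag{12}$$

By the Cauchy–Schwarz inequality, (10)–(12) and the third hypothesis,
$$\mathbb E[w_{\rho,\ell}\mathbb 1\{N\ge L\}]\ge e^{\rho(\ell_J-\ell)}\frac{G_J^2}{\mathbb E[w_{\rho,\ell_J}N^2]}\ge\frac GL\exp\Big(vn\big[\tfrac p2(\rho-\beta_0)^2-O(\tau)\big]\Big).$$
Finally, $\frac p2(\rho-\beta_0)^2\ge\delta^2/4$, so the exponent is positive for small $\tau$. ∎

### C. Removing Crowded Codewords

**Lemma 5.** *For large $n$, every code with error probability below $e^{-nE_{\rm sp}(R)}$ has a subcode $\mathcal C'$ of at least $M/2$ messages with the following property. For every $t\in[0,\frac12]$, each member has at most $Le^{vn(r(t)+7\zeta)}$ members within Hamming distance $tn$.*

*Proof:* First delete all messages whose codeword occurs at least $2L$ times. These have average error probability at least $1/2$, so there are fewer than $M/4$ of them.

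For $j=1,\dots,1/(2\zeta)$ in turn, put $d_j=j\zeta$ and $A_j=\lceil Le^{vn(r(d_j)+4\zeta)}\rceil$, with $d_0=0$. At stage $j$, simultaneously delete all remaining messages that have at least $A_j$ remaining messages at distances in $(d_{j-1}n,d_jn]$. Since $r'\le2$ on $[0,\frac12]$, the survivors of stage $j$ satisfy the claimed bound for $t\le d_j$. It remains to show that few messages are deleted.

Consider a message deleted at stage $j$. Put $d=d_j$, $p=1-d$ and $\ell=nR+\zeta vn$. Let $\mathcal D$ consist of $A_j$ of the difference sets that caused the deletion. The first hypothesis of Lemma 4 holds. So does the second: for $t\le d_{j-1}$ use the earlier stages, and for larger $t$ use $|\mathcal D|=A_j$.

For $D\in\mathcal D$, change the law to $\mathbb P_{1,2}$ on $D$ and to $\mathbb P_{\beta,0}$ on $D^c$, where $\beta=d/p+4\zeta$. Under the new law, $U_D<0$ has probability at least $c$ by (8). By Lemma 1 and Chebyshev's inequality, the following hold with probability tending to one:

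- $Z_D\ge-v|D|/2-\tau vn$ and $S\ge\ell$;
- the log-likelihood ratio relative to $\mathbb P$ is at most $vn(\frac d2+\frac{p\beta^2}2+O(\eta))\le vn(r(d)+3\zeta)$.

Hence $\mathbb P[\mathcal A_D,S\ge\ell]\ge ce^{-vn(r(d)+3\zeta)}$, and $G\ge cLe^{\zeta vn}-KL\ge L$. By Lemma 4 and (7), this message has error probability at least $ce^{\zeta vn}e^{-nE_{\rm sp}(R)}$. For large $n$, fewer than $M/4$ messages can have this property. ∎

### D. Proof of the Converse

Let $\psi=\operatorname{artanh}\omega=v(1+O(\eta))$ and
$$T(a)=(1+\omega)^{n(1+a)/2}(1-\omega)^{n(1-a)/2}=T(\omega)e^{n\psi(a-\omega)}.$$

Consider a sum of between $n/5$ and $n$ independent copies of $U$ or of $Z$, under any one of the laws in Lemma 1. By the Berry–Esseen theorem, we can fix $H$ so that both intervals of length $H$ adjacent to the mean have probability at least $c/\sqrt n$. Every interval of length $H$ has probability at most $C/\sqrt n$.

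**Lemma 6.** *For large $n$, uniformly over $|\ell-nR|\le\sqrt n$ and over sets with $|D|=n(1-a)/2$ and $|a|\le\tau$,*
$$\mathbb P[\mathcal A_D,\ \ell\le S\le\ell+H]\ge\frac cn\,e^{-\ell}\,T(a)\,e^{-32vn(a-\omega)^2}.$$

*Proof:* Let $\mathbb P'$ use $\mathbb P_{1,2}$ on $D$ and $\mathbb P_{1,0}$ on $D^c$. Then
$$d\mathbb P/d\mathbb P'=T(a)e^{-S+2U_D}.\tag{13}$$

The event $-H\le U_D<0$ has $\mathbb P'$-probability at least $c/\sqrt n$. This remains true if we also require $|Z_D-\mathbb E'Z_D|\le H'\sqrt n$, for a large constant $H'$. To see this, split $D$ into two halves. The sum of $Z$ on one half deviates by more than $H'\sqrt n/2$ with probability at most $C/H'^2$. Given that half, the other puts $U_D$ in $[-H,0)$ with probability at most $C/\sqrt n$. For large $n$, the two requirements together imply $\mathcal A_D$.

Fix such noise on $D$. Since $\mathbb P=\frac{1+\omega}2\mathbb P_{1,0}+\frac{1-\omega}2\mathbb P_{1,2}$ for a single letter, Lemma 1 gives $|\mathbb E'S-nR|\le2vn|a-\omega|$. Thus $Z_{D^c}$ must fall in an interval of length $H$ whose left endpoint is $\mathbb E'Z_{D^c}+\Delta$, where
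$$|\Delta|\le2vn|a-\omega|+(H'+1)\sqrt n.$$
By Lemma 1, this endpoint is the mean of $Z_{D^c}$ under $\mathbb P_{\beta,0}$ for some $\beta$ with $|\beta-1|\le4|\Delta|/(vn)\le1$. We change measure to that law and bound the normalizing constant by Jensen's inequality. The interval then has $\mathbb P'$-probability at least
$$e^{-|\beta-1|(|\Delta|+H)}\frac c{\sqrt n}\ge\frac c{\sqrt n}\,e^{-32vn(a-\omega)^2}.$$
Combining the two estimates with (13) proves the lemma. ∎

We now prove (3). We may assume that the subcode $\mathcal C'$ of Lemma 5 exists. Apply Lemma 3 on the cube.

The function $T(a)$ is the likelihood ratio of $n$ independent signs of mean $\omega$ relative to uniform signs. By Chebyshev's inequality and part 3, the range $|a-\omega|\le2/\sqrt n$ contributes at least $c$ to the uniform average of $T(\omega)F(a)$. Since $T(\omega)\le e^{n\omega^2}$, part 1 gives
$$T(\omega)|F(a)|\le\exp\big(vn\,O(\zeta\log(1/\zeta))\big).\tag{14}$$
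The range $a<-\zeta/2$ has uniform probability at most $e^{-n\zeta^2/8}$, so its contribution vanishes because $v\le\eta^2$. The uniform average of $T(\omega)F$ is therefore at least $c$. By part 4, so is its average over $\mathcal C'$.

By Lemma 5, each member of $\mathcal C'$ has overlap above $\tau$ with at most $Me^{-vn(\tau/2-O(\zeta))}$ members. By (14), these pairs contribute $o(1)$ to the average. Pairs with $a<-\tau$ make a nonpositive contribution. For the remaining pairs we use part 2, with $\psi/(4\tau)\ge32v$. This gives
$$\frac1{|\mathcal C'|}\sum_{\boldsymbol x,\bar{\boldsymbol x}\in\mathcal C':\ |a|\le\tau}T(a)e^{-32vn(a-\omega)^2}\ge cM.\tag{15}$$

For $\boldsymbol x\in\mathcal C'$, let $\mathcal D_{\boldsymbol x}$ consist of its difference sets to the members with $|a|\le\tau$. Define $N_{\boldsymbol x}$ and $G_{\boldsymbol x}$ as in Lemma 4, with
$$\ell=nR-\tfrac12\log n-H''.$$
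Since $N\mathbb 1\{N\ge KL\}\ge N-KL$, Lemma 6 and (15) give
$$\frac1{|\mathcal C'|}\sum_{\boldsymbol x}G_{\boldsymbol x}\ge\frac{cMe^{-\ell}}n-KL\,\mathbb P[\ell\le S\le\ell+H]\ge\frac{L}{\sqrt n}\big(ce^{H''}-CK\big).$$
These constants do not depend on $H''$. We choose $H''$ so that the right-hand side is at least $2L/\sqrt n$.

The messages with $G_{\boldsymbol x}\ge L/\sqrt n$ then contribute at least $L/\sqrt n$ to this average. Each satisfies the hypotheses of Lemma 4 with $d=\frac12$. By that lemma and (7), the error probability of the code is at least
$$\frac c{\sqrt n}\,e^{-nE_{\rm sp}(R)+\hat\rho(\ell-nR)}=K_1n^{-\frac12(1+\hat\rho)}e^{-nE_{\rm sp}(R)}.$$

### E. Proof of the Upper Bound

We follow [9]. Draw the codewords independently and uniformly. Given the noise, let $\pi$ be the probability that one competitor has $U_D\le0$. Change measure so that position $i$ lies in $D$ with probability $(1-\tanh U_i)/2$. This gives $\pi=e^{-S}\mathbb E'[e^{2U_D}\mathbb 1\{U_D\le0\}]$. Hence $\pi\le e^{-S}$ always. When $\sum_iU_i^2\ge vn/2$, the Berry–Esseen theorem gives $\pi\le Ce^{-S}/\sqrt n$ (cf. [24, Lemma 47]).

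The conditional error probability is at most $\min\{1,eM\pi/L\}^L$, and the power $L$ can be reduced to $L_0=\lfloor\hat\rho\rfloor+1$. Put $V=S-nR+\frac12\log n$. By the identity in (7), the average error probability is at most
$$Ce^{-nE_{\rm sp}(R)}\Big(n^{-\hat\rho/2}\,\mathbb E\big[\min\{e^{\hat\rho V},e^{-(L_0-\hat\rho)V}\}\big]+\mathbb P\Big[\sum_iU_i^2<vn/2\Big]\Big).$$
Summing over intervals of length $H$ bounds the expectation by $C/\sqrt n$. The last probability is exponentially small. This proves (4). ∎

## IV. Proof of Theorem 2

Let $\bar m$ be the mean of $Q$, let $g(u)=\log\sum_xQ(x)e^{(x-\bar m)u}\ge0$, and put $\lambda=\rho s$. The objective in (5) equals
$$-\sum_xQ(x)\log\sum_yW(y|x)e^{-\lambda(x-\bar m)b(y)+\rho g(u(y))}-\rho R.\tag{16}$$
Let $\Psi_Q(\lambda)$ denote (16) without the terms $\rho g$ and $\rho R$. It is an upper bound on (16). Keeping one output for each input gives
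$$\Psi_Q(\lambda)\le\log(1/W_{\min})-2\lambda Q(1)Q(-1)(\max b-\min b).\tag{17}$$
Also $\Psi_Q(0)=0$, and $\Psi_Q'(0)>0$ when $Q$ has full support.

### A. Achievability

By (17), the objective is positive only if $\rho\le R^{-1}\log(1/W_{\min})\le L_n$. Draw the codewords uniformly from a type class, with type tending to $Q$. The conditional pairwise error probability satisfies $\pi\le(n+1)^2e^{-S}$, where $S=\sum_iZ(x_i,Y_i)$. Averaging $\min\{1,eM\pi/L\}^L\le(eM\pi/L)^\rho$ gives the exponent (16).

### B. Reduction to a Tilted Channel

The function $E^{\rm cc}_{\rm sp}$ is finite and convex, and hence continuous, on $R>0$. It therefore suffices to show, for small $R$ and every $\epsilon\in(0,R]$, that codes with $M=\lceil Le^{n(R+\epsilon)}\rceil$ have error probability at least $e^{-nE^{\rm cc}_{\rm sp}(R)-o(n)}$. As in Lemma 5, we may delete the codewords repeated at least $2L$ times. We then pass to a subcode of one composition $Q$, with $M'\ge M/(2n+2)$ messages.

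Fix $Q_0\in(0,\frac12)$ such that $Q_0\log(1/W_{\min})\le E^{\rm cc}_{\rm sp}(R)$ for all small $R$. Suppose that $Q(1)<Q_0$. With probability at least $W_{\min}^{nQ_0}$, every position with $x_i=1$ produces an output minimizing $b$. Given this, each different codeword has a strictly larger metric with probability at least $W_{\min}$. With probability at least $c$, a fraction $c$ of them do so, and the required bound follows. The case $Q(-1)<Q_0$ is the same.

From now on $\min_xQ(x)\ge Q_0$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $(W,q)$ and are uniform in $Q$ and in small $R$.

Taking $\rho=R^{-1/2}$ and $\nu=0$ makes (16) at least $\max_\lambda\Psi_Q(\lambda)-O(\sqrt R)$. Consider any parameters that do at least this well. They have $\lambda\asymp1$ and $\rho R=O(\sqrt R)$. By Jensen's inequality, they also have $\rho\max_yg(u(y))=O(\sqrt R)$. Since $g(u)\ge c\min\{u^2,|u|\}$ and $\max_y|u(y)|\ge cs$, we obtain
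$$\rho\asymp R^{-1/2},\qquad s\asymp\sqrt R,\qquad\max_y|u(y)|=O(\sqrt R).$$
The supremum for this $Q$ is therefore attained at a stationary point, which we fix. Write $\hat\rho$ for its value of $\rho$.

Let $\widetilde W(y|x)\propto W(y|x)e^{-\hat\rho Z(x,y)}$. Its entries are at least $c$. With $\mathbb P=\widetilde W^n(\cdot|\boldsymbol x)$, the lower bound in (7) holds with $E^{\rm cc}_{\rm sp}$ in place of $E_{\rm sp}$. Define
$$P(x,y,\bar x)=Q(x)\widetilde W(y|x)Q(\bar x)e^{Z(\bar x,y)}.$$
Stationarity in $\nu$, $s$ and $\rho$ gives
$$P_{\bar X}=Q,\qquad\mathbb E_P[(\bar X-X)b(Y)]=0,\qquad\mathbb E_PZ(\bar X,Y)=\mathbb E_PZ(X,Y)=R.\tag{18}$$
Thus $P_{X\bar X}(x,\bar x)=Q(x)Q(\bar x)(1+\omega\phi(x)\phi(\bar x))$ for some $\omega=O(\sqrt R)$.

### C. The Expected Number of Competitors

For $a\in[-Q_0/4,1]$, let $P_a$ have the same $(X,Y)$-marginal as $P$, with
$$P_a(x,y,-x)=\frac{1-a}{1-\omega}P(x,y,-x).$$
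Its $(X,\bar X)$-marginal is the joint type of two codewords with overlap $a$, and it satisfies (18). Define $f(a)=I_{P_a}(\bar X;Y|X)$. This function is convex, with $f(1)=0$ and $f(\omega)=R-I_P(X;\bar X)$.

We have $P_a(y|x,\bar x)/\widetilde W(y|x)=1+O(\sqrt R)$, so $f=O(R)$. Pinsker's inequality gives $f(\omega)\ge cR$. Moreover, $P_a(y|x,\bar x)/P(y|x,\bar x)=1+O(\sqrt R\,|a-\omega|)$. Using (18), we get
$$f(a)=R-\mathbb E_{P_a}\log\big(1+\omega\phi(X)\phi(\bar X)\big)+\Delta(a)=f(\omega)-\psi(a-\omega)+\Delta(a).\tag{19}$$
Here $\Delta(a)$ is a conditional divergence with $0\le\Delta(a)\le CR(a-\omega)^2$, and $\psi=\omega+O(\omega^2)$. Evaluating (19) at $a=1$ and at $a=-Q_0/4$ shows that $\psi\asymp R$. Hence $\omega>0$ and $\omega\asymp R$.

Choose $\tau\le Q_0/4$, then $\zeta$, and then $R$ sufficiently small, and apply Lemma 3 on the type class. We claim that
$$F(a)\le e^{n(f(\omega)-f(a))}\qquad\text{for }a\ge-\tau.\tag{20}$$
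For $|a|\le\tau$, this follows from part 2 and (19). For $a\ge\tau$, convexity gives $f(\omega)-f(a)\ge\tau f(\omega)/2$, and part 1 applies.

Two uniform members of the type class have a given attainable overlap with probability $e^{-nI+o(n)}$, where $I$ is the mutual information of their joint type. An overlap nearest to $\omega$ thus contributes $e^{-n(R-f(\omega))+o(n)}$ to the uniform average of $F$. Overlaps below $-\zeta/2$ contribute at most $e^{-cn\zeta^2+O(nR)}$ in absolute value, which is negligible. Part 4 and (20) give
$$\frac1{M'}\sum_{\boldsymbol x,\bar{\boldsymbol x}:\ -\tau\le a<1}e^{-nf(a)}\ge M'e^{-nR-o(n)}-2L\ge Le^{n\epsilon/2}.\tag{21}$$

Since $\mathbb E_P[e^{Z(x,Y)}|X=x]=1+\omega\phi(x)^2$ and $Z=O(\sqrt R)$, the mean of $Z(X,Y)$ given $X$ is $O(R)$. The same then holds given $(X,\bar X)$. Let $\mathcal A_D$ be the event that the competitor has a strictly larger metric and $Z_D\ge-C_2nR$, where $C_2$ is a large constant. Put $\ell=nR-n^{2/3}$.

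For a pair in (21), change the output law to $\prod_iP_a(\cdot|x_i,\bar x_i)$. Pair off the two kinds of position in $D$. By (18), the metric difference becomes a sum of $|D|/2$ i.i.d. bounded zero-mean terms with variance at least $c$. By (8), it is positive with probability at least $c$. With probability tending to one, $Z_D\ge-C_2nR$, $S\ge\ell$, and the log-likelihood ratio is at most $nf(a)+n^{2/3}$. Therefore $\mathbb P[\mathcal A_D,S\ge\ell]\ge e^{-nf(a)-o(n)}$.

Let $N_{\boldsymbol x}$ count the events $\mathcal A_D$ over the pairs in (21). We have shown that
$$\frac1{M'}\sum_{\boldsymbol x}\mathbb E[N_{\boldsymbol x}\mathbb 1\{S\ge\ell\}]\ge Le^{n\epsilon/3}.\tag{22}$$

### D. Completion of the Converse

For $0\le\beta\le\hat\rho$, the variance of $Z(x,Y)$ after tilting $\widetilde W$ by $e^{\beta Z}$ is at least $cR$. Its mean is therefore at least $(c\beta-C)R$. Every set under consideration has $|D^c|\ge n/4$. We can thus fix $\beta$, independently of $R$, so that $\mathcal A_D$ and (9) with $\theta=R$ imply $S\ge3nR$. For small $R$ we have $\beta+1\le\hat\rho$.

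Apply Lemma 2 to each $\boldsymbol x$, and write $G_{\boldsymbol x}$ for the quantity $G$ there. In case (b), we use $N^*\le M\le2Le^{2nR}$ and the bound $w_{\hat\rho,\ell}\ge e^{2nR}w_{\beta,\ell}$ on $\{S\ge3nR\}$. In either case,
$$\mathbb E[w_{\hat\rho,\ell}\mathbb 1\{N_{\boldsymbol x}\ge L\}]\ge G_{\boldsymbol x}/(KL).$$
By (22), the average of $G_{\boldsymbol x}$ is at least $Le^{n\epsilon/3}-KL\ge L$. Substituting into (7) completes the proof. ∎

## Appendix

### A. The Maximizer and Proof of Corollary 1

With $\lambda=\rho s$, we have $E_0=-\log\mathbb E_W[e^{-\lambda B}\cosh(\lambda B/\rho)^\rho]$. For $B\ne0$, the function $\rho\log\cosh(\lambda B/\rho)$ is convex in $(\rho,\lambda)$, and strictly so except along rays. Along a ray, $E_0$ is strictly concave because $B$ is nondegenerate. Hence $E_0$ is strictly concave in $(\rho,\lambda)$.

Let $\Psi(\lambda)=-\log\mathbb E_W[e^{-\lambda B}]$. Then $E_0\le\min\{\rho\log2,\Psi(\lambda)\}$, with $\Psi(0)=0$ and $\Psi(\lambda)\to-\infty$ as $\lambda\to\infty$. For $0<R<I_{\rm GMI}$ the supremum defining $E_{\rm sp}$ is positive, so it is attained at a unique interior point.

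For part 1, taking $\rho=R^{-1/2}$ gives $E_{\rm sp}(R)\ge\max\Psi-O(\sqrt R)$ as $R\to0$. Thus $\hat\rho\hat s$ stays in a compact subset of $(0,\infty)$. There, Jensen's inequality gives $E_0\le\Psi(\lambda)-c\rho\min\{s^2,s\}$. It follows that $\hat s\to0$ and $\hat\rho\to\infty$, so (2) holds with $\delta=1$.

For part 2, let $\sigma=\|B\|_\infty\mathbb E_W[B]/\mathbb E_W[B^2]$. The second equation in (6) reads
$$\mathbb E_W\big[B(1-\tanh\hat sB)(1+\tanh\hat sB)^{-\hat\rho}\big]=0.\tag{23}$$
Dropping the last factor can only increase the integrand, so $\mathbb E_W[B\tanh\hat sB]\le\mathbb E_W[B]$. By concavity of $\tanh$ on $[0,\infty)$, this gives $\tanh(\hat s\|B\|_\infty)\le\sigma$ at every rate.

When $\hat\rho\le2$, expanding (23) and using Lemma 1 gives
$$R=\frac{\mathbb E_W[B]^2}{2(1+\hat\rho)^2\,\mathbb E_W[B^2]}\big(1+O(\sigma)\big).$$
Thus $R/R_{\rm cr}=4(1+\hat\rho)^{-2}(1+O(\sigma))$. For small $\sigma$, the condition $R\le\gamma R_{\rm cr}$ forces $\hat\rho\ge1+\delta$, with $\delta$ depending only on $\gamma$. Hence (2) holds. ∎

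### B. Proof of Proposition 1

We use a multi-letter ensemble, in the spirit of [12], [14]. Here $\hat\rho\in(0,1)$. With $\mathbb P$, $U$ and $\omega$ as in Section III, put $\omega'=\mathbb E[\tanh^2U]>0$. Under $\mathbb P$, the mean of the sign of $B$ given $|B|=r$ is $\tanh(\Lambda(r)-\hat\rho\hat sr)$. Let $\xi(r)$ be this mean minus $\tanh\hat sr$. Then
$$\mathbb E\big[|B|\,\xi(|B|)\big]=0,\qquad\omega-\omega'=\mathbb E\big[\tanh(\hat s|B|)\,\xi(|B|)\big],$$
where the first equation is (6). The sign of $\xi(r)$ is that of $\Lambda(r)/r-(1+\hat\rho)\hat s$. So $\xi$ takes both signs, and changes from negative to positive as $r$ increases. Since $\tanh(\hat sr)/r$ is strictly decreasing, $\omega<\omega'$.

Draw the codewords in independent blocks of odd length $k$, with law $2^{-k}(1+\alpha x_1\cdots x_k)$, and fill any remaining positions uniformly. Apply $\min\{1,M\pi/L\}\le(M\pi/L)^{\hat\rho}$ and the Chernoff bound on $\pi$ with parameter $\hat s$. With $\chi$ an independent uniform sign, each block contributes $e^{-kE_0(\hat\rho,\hat s)}$ times
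$$\mathbb E\Big[(1+\alpha\chi)\Big(1+\alpha\chi\prod_{i=1}^k\tanh U_i\Big)^{\hat\rho}\Big]=1+\alpha^2\hat\rho\Big(\omega^k-\frac{1-\hat\rho}2\,\omega'^k\Big)+O(\alpha^4).$$
For large odd $k$ and then small $\alpha>0$, this factor is less than one. The exponent therefore strictly exceeds $E_{\rm sp}(R)$. ∎
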